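# The limits of scalarization in convex composite multi-objective programming

Claude

*Autonomous unpublished manuscript*

This paper asks when positive weighted sums produce all properly efficient solutions of a composite multi-objective program for every choice of convex outer functions. The feasible set is compact, and the inner maps are continuous. Jeyakumar and Yang showed that convexity of the joint image of the inner maps is sufficient. For connected feasible sets it is shown to be necessary, provided that each inner map may occur in two objectives. Under the same proviso, a complete characterization is obtained when each inner map has a connected or a finite range: the joint image must be the product of a convex set and a finite set with a rounding property. These finite sets form a class strictly larger than the finite integrally convex sets. With only one objective per inner map, the Sierpiński carpet shows that convexity is not necessary. It is still necessary if there are at least two inner maps and the image is a connected body with C² boundary.

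*Key words:* Convex composite functions, proper efficiency, scalarizations, supported solutions, integral convexity.

## 1. Introduction

We are concerned with the problem

$$\text{(P)}\qquad \text{V-minimize}\quad \big(f_1(F_{i(1)}(x)),\ldots,f_p(F_{i(p)}(x))\big)\quad\text{subject to}\quad x\in\Omega,$$

where Ω is a nonempty compact set, the *inner maps* $F_i:\Omega\to\mathbb R^{n_i}$, $i=1,\ldots,q$, are continuous, and the *outer functions* $f_s:\mathbb R^{n_{i(s)}}\to\mathbb R$ are convex. Put

$$H=(F_1,\ldots,F_q),\qquad M=H(\Omega).$$

A feasible point is *supported* if it minimizes a weighted sum of the objectives with strictly positive weights. Supported points are always properly efficient, and the converse holds for convex programs (Geoffrion [3]).

Jeyakumar and Yang [8, Theorem 5.1 and Remark 5.1] extended the converse to composite programs. In particular, they showed that it holds for all convex outer functions whenever $M$ is convex, however nonconvex the inner maps may be. Our purpose is to determine how far this condition on $M$ can be weakened. For $k\ge1$, consider the following property of Ω and the inner maps.

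> $(\mathrm S_k)$ In every problem (P) in which each inner map occurs at most $k$ times, all properly efficient solutions are supported.

Repeated inner maps are allowed in the model of [8]; in Example 3.3 there, all objectives share one inner map. Repetition does not affect convexity of the joint image, so a convex $M$ gives $(\mathrm S_k)$ for all $k$. The model also includes integer programs, since every closed subset of $\mathbb R^d$ can be described by one smooth inequality. Three examples indicate what can happen.

**Example 1.1** (Vector approximation). Suppose that Ω is connected and that each response $F_i(x)$ is compared with two targets, through two convex loss functions. We shall see that weighted sums find all properly efficient solutions, for all such losses, only if $M$ is convex.

**Example 1.2** (Integer programs). Let Ω be the set of integer points of a polytope $\{x\mid Bx\le b\}$, where $B$ is totally unimodular and $b$ is integral, and let $F_i(x)=x_i$. We shall see that $(\mathrm S_k)$ holds for all $k$, although $M$ is finite.

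**Example 1.3** (A fixed charge). Let $\Omega=\{(x_1,x_2)\mid 0\le x_1\le x_2,\ x_2\in\{0,1\}\}$, with objectives $(x_1,-x_1,x_2)$. The point $(\frac12,1)$ is properly efficient. Its value is dominated by the average of the values at $(0,0)$ and $(1,1)$, so it is not supported.

Scalarization has usually been studied for a fixed vector of objectives. Sufficient conditions include cone convexity of the set of values [13] and the convexity conditions of [8]. The relation between weighting problems and invexity is examined in [7, 10], and nonlinear scalarizations are treated in [12, 14]. The related question of when an efficient outcome is dominated by a lottery arises in social choice [1]. For discrete sets, the closest notion to the one needed here is the integral convexity of Favati and Tardella [2]; see also Murota [9]. We know of no earlier characterization of the images for which scalarization is exact for all convex outer functions.

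Our main result, Theorem 4.2, assumes that each $F_i(\Omega)$ is connected or finite. It states that $(\mathrm S_2)$ holds if and only if $M$ is the product of a convex set and a finite set with the *rounding property* defined in Section 2. In that case $(\mathrm S_k)$ holds for every $k$. Thus the convexity condition of [8] is best possible for connected problems with repeated inner maps. For discrete problems it can be weakened considerably. Any coupling between inner maps with connected ranges and inner maps with finite ranges, as in Example 1.3, destroys $(\mathrm S_2)$.

The paper is arranged as follows. Section 2 contains definitions and a test for proper efficiency. In Section 3, we derive the rounding property from $(\mathrm S_2)$ when each range has finitely many components. In Section 4, we prove the main result and obtain a characterization of integrally convex sets. Section 5 deals with $(\mathrm S_1)$ and shows that two occurrences of each inner map cannot be reduced to one.

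## 2. Efficient solutions and the rounding property

All the properties considered depend only on the compact set $M\subset\prod_i\mathbb R^{n_i}$, so we work with $M$ directly. Write $y=(y_1,\ldots,y_q)$ and $f(y)=(f_s(y_{i(s)}))_{s=1}^p$. Let $K=\operatorname{conv}M$. For $J\subset\{1,\ldots,q\}$, the symbols $y_J$, $M_J$ and $K_J$ denote projections onto the blocks in $J$. In particular, $M_i=F_i(\Omega)$. The relative interior of a convex set $A$ is $\operatorname{ri}A$, and $t^\pm=\max(\pm t,0)$ for real $t$.

A vector $u$ *dominates* $u'$ if $u\le u'$ and $u\ne u'$. A point $x\in M$ is *efficient* if no $f(y)$, $y\in M$, dominates $f(x)$. It is *properly efficient* if, for some $\kappa>0$,

$$\sum_s\big(f_s(y)-f_s(x)\big)^-\le\kappa\sum_s\big(f_s(y)-f_s(x)\big)^+\qquad\forall y\in M.$$

This is Geoffrion's definition, up to the value of the constant. When $M$ is finite, efficient points are properly efficient.

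A *mixture* is a point of $\operatorname{conv}f(M)$. The value of a supported point is not dominated by any mixture. Hence $(\mathrm S_2)$ implies the following property.

> (U) If each inner map occurs at most twice, no mixture dominates the value of a properly efficient point.

We use two classical facts. First, if $M$ is convex, every properly efficient point is supported [3]. Second, a point of a polytope that is dominated by no other point of the polytope minimizes a linear function with strictly positive coefficients [6]. So, for finite $M$, a point is supported exactly when no mixture dominates its value.

The following test is the familiar one behind augmented Chebyshev scalarization (cf. [12, 14]).

**Lemma 2.1.** *Let $\lambda_s>0$ for all $s$, and let $\Phi:\mathbb R^p\to\mathbb R$ be Lipschitz and nondecreasing in each variable. Every minimizer $x$ of $\lambda^{\mathrm T}f(y)+\Phi(f(y))$ over $M$ is properly efficient.*

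**Proof.** Let $y\in M$ and $u=f(y)-f(x)$. If $L$ is a Lipschitz constant of Φ for the $\ell_1$ norm, then $0\le\lambda^{\mathrm T}u+L\sum_su_s^+$. Hence
$$(\min_s\lambda_s)\sum_su_s^-\le(\max_s\lambda_s+L)\sum_su_s^+.\qquad\square$$

Suppose that each $M_i$ is convex or lies on a line. For $u\in\operatorname{conv}M_i$, put $N_i(u)=\{u\}$ if $u\in M_i$. Otherwise $u$ lies in a *gap* of $M_i$, that is, an open segment which misses $M_i$ and has both endpoints in $M_i$. In this case let $N_i(u)$ consist of these two endpoints. For $z\in K$, put $N(z)=\prod_iN_i(z_i)$.

We say that $M$ has the *rounding property* if each $M_i$ is convex or lies on a line, and

$$z_j\in\operatorname{conv}\{y_j\mid y\in M\cap N(z)\}\qquad\forall z\in K,\quad j=1,\ldots,q.\tag{R}$$

In words, every point of $K$ can be rounded to a point of $M$, and the direction of rounding can be prescribed in any one block. If all the $M_i$ are convex, (R) says that $M$ is convex.

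A finite set $M\subset\mathbb Z^q$ is *integrally convex* [2, 9] if each $z\in K$ is a convex combination of points $y\in M$ with $\lfloor z\rfloor\le y\le\lceil z\rceil$. Equivalently, each $M_i$ consists of consecutive integers and

$$z\in\operatorname{conv}(M\cap N(z))\qquad\forall z\in K.\tag{I}$$

Clearly (I) implies (R). All subsets of $\{0,1\}^q$ satisfy (I). So do the sets of Example 1.2, because the intersection of such a polytope with an integral box has integral vertices [4].

**Example 2.1.** The rounding property is strictly weaker than integral convexity. Let

$$M=\{(0,0,0,0),\ (1,0,0,1),\ (0,1,0,1),\ (0,0,1,1),\ (1,1,1,2)\}.$$

The midpoint $(\frac12,\frac12,\frac12,1)$ of the first and last points is not a convex combination of the three middle points. So (I) fails.

To check (R), write $z\in K$ as a convex combination of the five points. If the first or the last weight vanishes, the points with positive weight are vertices of one unit cube, and so they all belong to $N(z)$. Otherwise $0<z_i<1$ for $i\le3$, and $0<z_4<2$. The three middle points then belong to $N(z)$, and they give both roundings of $z_1,z_2,z_3$. The first point belongs to $N(z)$ if $z_4<1$, and the last does if $z_4>1$. Thus (R) holds.

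## 3. Necessary conditions for scalarization

In this section we prove the following result.

**Theorem 3.1.** *Assume that $M$ is compact and that each $M_i$ has finitely many connected components. If* (U) *holds, and in particular if $(\mathrm S_2)$ holds, then $M$ has the rounding property.*

The idea is that two opposing objectives act like an equality constraint. Property (U) then forces a Jensen inequality for the associated value function, as in Lagrangian duality. Some care is needed because the points used must be properly efficient, and because only two objectives are available for a block of any dimension.

**Lemma 3.1.** *If* (U) *holds, then each $M_i$ is convex or lies on a line.*

**Proof.** Suppose that $M_i$ is neither. By compactness, there are distinct $a,b\in M_i$ such that the open segment $(a,b)$ misses $M_i$. Choose $w\in M_i$ off the line through $a$ and $b$. Let $m=(a+b)/2$, and choose $c$ with $c^{\mathrm T}(b-m)=1$ and $c^{\mathrm T}(w-m)=0$. Put $\delta(u)=\varepsilon\operatorname{dist}(u,[a,b])$, where $\varepsilon>0$ is so small that $3\delta(w)<1$.

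Take just the two objectives

$$g_\pm(y_i)=\pm c^{\mathrm T}(y_i-m)+\delta(y_i).$$

Let $x\in M$ minimize

$$g_++g_-+\max(g_+,g_-)=|c^{\mathrm T}(y_i-m)|+3\delta(y_i).$$

By Lemma 2.1, $x$ is properly efficient. The minimum is less than 1, so $t=c^{\mathrm T}(x_i-m)$ satisfies $|t|<1$. Thus $x_i\ne a,b$, and hence $\delta(x_i)>0$. The values at $a$ and $b$ are $(-1,1)$ and $(1,-1)$. So $(t,-t)$ is a mixture, and it dominates the value at $x$. This contradicts (U). □

Let us call a nonempty index set $J$ *full* if

$$M_J=K_J\cap\prod_{i\in J}M_i.$$

Singletons are full.

**Lemma 3.2.** *Under the assumptions of Theorem 3.1, let $J$ be full, let $j\notin J$, and let $\varphi:\mathbb R^{n_j}\to\mathbb R$ be convex. Suppose that $l\in M_J$ is a convex combination $\sum_r\theta_ry^r_J$, where $y^r\in M$. Then there is $y\in M$ with*

$$y_J=l,\qquad\varphi(y_j)\le\sum_r\theta_r\varphi(y^r_j).$$

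**Proof.** Define

$$\psi(u)=\min\{\varphi(y_j)\mid y\in M,\ y_J=u\},\qquad u\in M_J.$$

Since $M$ is compact, ψ is bounded and lower semicontinuous. By Lemma 3.1, the components of each $M_i$ are convex. Since $J$ is full, $M_J$ is a finite disjoint union of compact convex *pieces* $K_J\cap\prod_{i\in J}I_i$, where $I_i$ is a component of $M_i$. Each piece is open relative to $M_J$.

*Step 1: ψ is convex on each piece $A$.* Let $a,b\in M$ satisfy $a_J,b_J\in A$, $\varphi(a_j)=\psi(a_J)$ and $\varphi(b_j)=\psi(b_J)$. Let $0<\theta<1$ and $u=\theta a_J+(1-\theta)b_J$. Assume first that $u\in\operatorname{ri}A$.

For $i\in J$, choose a line $L_i$ containing $a_i$ and $b_i$, with unit direction $c_i$. Take as objectives $\varphi(y_j)$ and

$$g_{i,\pm}(y_i)=\pm c_i^{\mathrm T}(y_i-u_i)+\operatorname{dist}(y_i,L_i),\qquad i\in J.$$

For $\nu=1,2,\ldots$, let $x^\nu\in M$ minimize

$$\varphi(y_j)+\nu\sum_{i\in J}\big(g_{i,+}+g_{i,-}+\max(g_{i,+},g_{i,-})\big)(y_i).$$

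These points are properly efficient by Lemma 2.1. The sum multiplied by ν is a norm of $y_J-u$, and $u\in M_J$. Hence $x^\nu_J\to u$, and $x^\nu_J\in A$ for large ν. As $u\in\operatorname{ri}A$, we can write, for large ν,

$$x^\nu_J=(1-t_\nu)u+t_\nu w^\nu_J,\qquad w^\nu\in M,\quad 0\le t_\nu\le1,\quad t_\nu\to0.$$

Form the mixture of the values at $a,b,w^\nu$ with weights $(1-t_\nu)\theta$, $(1-t_\nu)(1-\theta)$, $t_\nu$. Each $g_{i,\pm}$ is affine on $L_i$ and positively homogeneous in $y_i-u_i$. So, in each objective $g_{i,\pm}$, both this mixture and $x^\nu$ have the value $t_\nu g_{i,\pm}(w_i^\nu)$. By (U),

$$\psi(x^\nu_J)\le\varphi(x^\nu_j)\le(1-t_\nu)\big(\theta\psi(a_J)+(1-\theta)\psi(b_J)\big)+t_\nu\varphi(w^\nu_j).$$

Letting $\nu\to\infty$ gives $\psi(u)\le\theta\psi(a_J)+(1-\theta)\psi(b_J)$.

For general $u$, fix $v\in\operatorname{ri}A$. Let $a^t,b^t,u^t$ be obtained by moving $a_J,b_J,u$ a fraction $t\in(0,1)$ of the way to $v$. All three points lie in $\operatorname{ri}A$, so three applications of the case just proved give

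$$\psi(u^t)\le\theta\psi(a^t)+(1-\theta)\psi(b^t)\le(1-t)\big(\theta\psi(a_J)+(1-\theta)\psi(b_J)\big)+t\psi(v).$$

Let $t\downarrow0$ and use lower semicontinuity.

*Step 2: $\psi(l)\le\sum_r\theta_r\varphi(y_j^r)$.* Let $A$ be the piece containing $l$, and assume first that $l\in\operatorname{ri}A$. By Step 1, the restriction of ψ to $A$ has a subgradient $(\xi_i)_{i\in J}$ at $l$ [11, Theorem 23.4]. Put $c_i=\xi_i$ if $M_i$ is convex. Otherwise let $c_i$ be a unit direction of the line containing $M_i$. Put

$$\Delta(y)=\sum_{i\in J}|c_i^{\mathrm T}(y_i-l_i)|.$$

We claim that, for sufficiently large ν,

$$\varphi(y_j)+\nu\Delta(y)\ge\psi(l)\qquad\forall y\in M.$$

If $y_J\in A$, this follows from the subgradient inequality, since $|c_i^{\mathrm T}(y_i-l_i)|=\|y_i-l_i\|$ whenever $M_i$ is nonconvex. If $y_J\notin A$, then $y_i$ and $l_i$ lie in different components of $M_i$ for some $i\in J$. So $\Delta(y)$ is bounded below by a positive constant, and the claim follows because φ is bounded on $M_j$.

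Choose $x\in M$ with $x_J=l$ and $\varphi(x_j)=\psi(l)$. By the claim and Lemma 2.1, $x$ is properly efficient for the objectives $\varphi(y_j)$ and $\pm c_i^{\mathrm T}(y_i-l_i)$, $i\in J$. The mixture of the values at the $y^r$, with weights $\theta_r$, agrees with the value at $x$ in all objectives other than φ. So (U) gives the required inequality.

For general $l$, choose $w\in M$ with $w_J\in\operatorname{ri}A$. Apply the result to $(1-t)\sum_r\theta_ry^r_J+tw_J\in\operatorname{ri}A$, and let $t\downarrow0$. □

The next lemma passes from fixing blocks to rounding them. It does not use (U).

**Lemma 3.3.** *Assume that each $M_i$ is convex or lies on a line, and let ℓ be a linear function. Suppose that, whenever $z\in K$ and $z_i\in M_i$ for all $i$ in an index set $J$, there is $y\in M$ with $y_J=z_J$ and $\ell(y)\le\ell(z)$. Then, for every $z\in K$, there is $y\in M\cap N(z)$ with $\ell(y)\le\ell(z)$.*

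**Proof.** Identify the line containing each nonconvex $M_i$ with $\mathbb R$. Consider finite systems of conditions $y_i=c$, $y_i\le c$ or $y_i\ge c$, where $c\in M_i$, and where inequalities occur only for nonconvex $M_i$. We show that if $z\in K$ satisfies such a system, then so does some $y\in M$ with $\ell(y)\le\ell(z)$.

We use induction on the number of inequalities. If there are none, this is the hypothesis. Otherwise delete one inequality, say $y_i\ge c$. By induction, some $y'\in M$ satisfies the remaining conditions and $\ell(y')\le\ell(z)$. If $y'_i\ge c$, we are done. If not, the segment $[z,y']\subset K$ contains a point $z'$ with $z'_i=c$. This point satisfies the remaining conditions, and $\ell(z')\le\ell(z)$. Replace the deleted inequality by $y_i=c$ and apply the induction hypothesis to $z'$.

Finally, given $z\in K$, impose $y_i=z_i$ when $z_i\in M_i$. For every other $i$, confine $y_i$ to the closure of the gap containing $z_i$. The solutions of this system in $M$ form the set $M\cap N(z)$. □

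**Proof of Theorem 3.1.** We first show, by induction on its size, that every nonempty index set $I$ is full. Let $|I|\ge2$, and let $z\in K$ satisfy $z_i\in M_i$ for all $i\in I$. Choose distinct $j,k\in I$. By induction, $z_{I\setminus\{j\}}\in M_{I\setminus\{j\}}$ and $z_{I\setminus\{k\}}\in M_{I\setminus\{k\}}$.

Apply Lemma 3.2 with $J=I\setminus\{j\}$ and with every linear φ. The separation theorem gives

$$z_j\in\operatorname{conv}\{y_j\mid y\in M,\ y_{I\setminus\{j\}}=z_{I\setminus\{j\}}\}.$$

Thus $z_I$ is a convex combination of points $y^r_I$, where $y^r\in M$ and $y^r_k=z_k$. Now apply Lemma 3.2 to this combination, with $J=I\setminus\{k\}$ and $\varphi(y_k)=\|y_k-z_k\|$. We obtain $y\in M$ with $y_I=z_I$. So $I$ is full.

Next, fix $j$, and let ℓ be any linear function of $y_j$. The hypothesis of Lemma 3.3 holds by fullness when $j\in J$, by Lemma 3.2 when $j\notin J\ne\emptyset$, and trivially when $J=\emptyset$. Hence, for each $z\in K$, some $y\in M\cap N(z)$ has $\ell(y)\le\ell(z)$. As ℓ is arbitrary, (R) follows by separation. □

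## 4. Sufficient conditions and characterizations

We begin with the converse of Theorem 3.1 for property (U). Its proof adapts the usual local optimality argument of discrete convex analysis [2, 9].

**Theorem 4.1.** *Assume that $M$ is compact, that each $M_i$ has finitely many components, and that $M$ has the rounding property. Then, in every problem* (P), *no mixture dominates the value of an efficient point.*

**Proof.** Define $\bar f_s$ on $\operatorname{conv}M_{i(s)}$ to agree with $f_s$ on $M_{i(s)}$ and to be affine on the closure of each gap. These functions are convex.

Suppose that a mixture $\sum_r\theta_rf(y^r)$ dominates $f(x)$, with strict inequality in the objective $s_0$. For $0<t<1$, put $z=(1-t)x+t\sum_r\theta_ry^r$. By convexity, $\bar f(z)\le f(x)$, with strict inequality in $s_0$. Take $t$ so small that, for each $i$, either $z_i\in M_i$ or $x_i$ is an endpoint of the gap containing $z_i$. This is possible because there are finitely many gaps.

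Since the $\bar f_s$ are affine on gaps, $f(y)\le f(x)$ for all $y\in N(z)$. Let $j=i(s_0)$. By (R), there is $y\in M\cap N(z)$ such that $y_j=z_j$ if $z_j\in M_j$, and $y_j$ is the endpoint other than $x_j$ if $z_j\notin M_j$. In both cases $f_{s_0}(y_j)<f_{s_0}(x_j)$. So $x$ is not efficient. □

We can now prove the main result. In its statement, the blocks with connected $M_i$ are listed first, and a factor with no blocks is omitted.

**Theorem 4.2.** *Assume that $M$ is compact and that each $M_i$ is connected or finite. The following statements are equivalent.*

(i) *$(\mathrm S_2)$ holds.*

(ii) *$M$ has the rounding property.*

(iii) *$M=A\times Z$, where $A$ is a convex set in the blocks with connected $M_i$, and $Z$ is a finite set with the rounding property in the remaining blocks.*

(iv) *$(\mathrm S_k)$ holds for every $k$.*

**Proof.** Theorem 3.1 gives (i)⇒(ii), and (iv)⇒(i) is trivial.

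(ii)⇒(iii). Let $A$ and $Z$ be the projections of $M$ onto the two groups of blocks. The connected $M_i$ are convex, so rounding leaves these blocks unchanged. Hence $A$ is convex. Also, (R) passes to projections, so $Z$ has the rounding property.

Let $(a,d)\in M$ and $a'\in A$. We must show that $(a',d)\in M$. Among the points $(a',e)\in M$, choose one that minimizes $\sum_i\|e_i-d_i\|$, and suppose that $e_j\ne d_j$ for some $j$. For small $t>0$, apply (R) in block $j$ to $(1-t)(a',e)+t(a,d)$. This gives a point

$$\big((1-t)a'+ta,\ e^t\big)\in M,$$

where each $e^t_i$ is either $e_i$ or the next point of $M_i$ from $e_i$ towards $d_i$, and $e^t_j\ne e_j$. Along some sequence $t\downarrow0$, the vector $e^t$ has a constant value $e'$. Since $M$ is closed, $(a',e')\in M$. But $\sum_i\|e'_i-d_i\|<\sum_i\|e_i-d_i\|$, a contradiction. So $e=d$.

(iii)⇒(iv). Let $(a,d)$ be properly efficient. Each objective depends on only one of the two factors. The point $a$ is properly efficient in $A$ for the first group of objectives, so it is supported [3]. The point $d$ is efficient in $Z$ for the second group. By Theorem 4.1 and the finiteness of $Z$, it too is supported. Adding the two weighted sums shows that $(a,d)$ is supported. □

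**Corollary 4.1.** *Let Ω be compact and connected. If $H(\Omega)$ is not convex, then there are convex outer functions, at most two for each inner map, for which* (P) *has a properly efficient solution that is not supported. Thus $(\mathrm S_2)$ holds if and only if $H(\Omega)$ is convex.*

**Proof.** Every $M_i$ is connected, so the factor $Z$ in Theorem 4.2 is absent. □

Example 2.1 shows that the discrete sets in Theorem 4.2 need not be integrally convex. Integral convexity is exactly what is needed to admit one further objective that involves all the variables linearly.

**Theorem 4.3.** *Let $M\subset\mathbb Z^q$ be finite, and let each $M_i$ consist of consecutive integers. Then $M$ is integrally convex if and only if all efficient points are supported whenever the objectives consist of one linear function on $\mathbb R^q$ and finitely many convex functions of single coordinates.*

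**Proof.** Suppose that efficient points are always supported. Taking the linear objective to be zero gives $(\mathrm S_2)$. So all nonempty index sets are full, by the proof of Theorem 3.1.

Let ℓ be linear, and let $z\in K$ have $z_i\in M_i$ for $i\in J$. The set $\{y\in M\mid y_J=z_J\}$ is then nonempty. Let $x$ minimize ℓ on it. The point $x$ is efficient for the objectives ℓ and $\pm y_i$, $i\in J$, and hence is supported. Therefore $\ell(x)\le\ell(z)$. So Lemma 3.3 applies to every linear ℓ, and (I) follows by separation.

Conversely, assume (I). Let the objectives be $(\ell,f)$, and suppose that a mixture dominates $(\ell(x),f(x))$. Construct $z$ near $x$ as in the proof of Theorem 4.1. Then $(\ell(z),\bar f(z))$ dominates $(\ell(x),f(x))$, and $f(y)\le f(x)$ for all $y\in N(z)$.

By (I), $z$ is a convex combination, with positive weights, of points $y^r\in M\cap N(z)$. If some $\ell(y^r)<\ell(x)$, then $x$ is not efficient. Otherwise $\ell(y^r)=\ell(z)=\ell(x)$ for all $r$, and so $\bar f(z)\ne f(x)$. Since $\bar f$ is affine on $\operatorname{conv}N(z)$, some $f(y^r)$ differs from $f(x)$, and again $x$ is not efficient. Thus no mixture dominates an efficient value. As $M$ is finite, efficient points are supported. □

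## 5. Scalarization with one objective for each inner map

We now turn to $(\mathrm S_1)$. By adding constant objectives, we may assume that the objectives are $f_1(y_1),\ldots,f_q(y_q)$. The following example shows that $(\mathrm S_2)$ cannot be replaced by $(\mathrm S_1)$ in Theorem 4.2 or in Corollary 4.1.

**Example 5.1.** Let $M$ be obtained from $[0,1]^q$ by deleting any family of pairwise disjoint open boxes $\prod_i(a_i,b_i)\subset[0,1]^q$. We claim that, for all convex $f_i:\mathbb R\to\mathbb R$, every efficient point is supported.

Let $m_i$ be the minimum of $f_i$ on $[0,1]$, attained at $c_i$. If $m\in f(M)$, every efficient point has the value $m$, and the claim is clear. Otherwise $c$ lies in a deleted box $\prod_i(a_i,b_i)$. Put

$$\delta_i=\min\{f_i(a_i),f_i(b_i)\}-m_i.$$

The boundary of this box lies in $M$. Replacing $c_i$ by $a_i$ or $b_i$ therefore shows that $m+\delta_ie_i\in f(M)$, where $e_i$ is the $i$th unit vector. In particular, $\delta_i>0$.

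Every $y\in M$ has $y_i\notin(a_i,b_i)$ for some $i$, and then $f(y)\ge m+\delta_ie_i$ by convexity. So every efficient value is one of the vectors $m+\delta_ie_i$. All of them minimize the weighted sum with weights $1/\delta_i$, which proves the claim.

For $q=2$, these sets include the Sierpiński carpet. It is compact, connected and nonconvex, so it satisfies $(\mathrm S_1)$ but not $(\mathrm S_2)$.

The corners in this example are essential, in the following sense.

**Theorem 5.1.** *Let $q\ge2$, and let $M=\{y\mid\rho(y)\le0\}$ be compact and connected, where ρ is a $C^2$ function on $\prod_i\mathbb R^{n_i}$ whose gradient does not vanish on $\{\rho=0\}$. Then $(\mathrm S_1)$ holds if and only if $M$ is convex.*

**Proof.** Only necessity needs proof. Suppose that $M$ is not convex. A connected domain with $C^2$ boundary is convex if the Hessian of its defining function is positive semidefinite on every tangent hyperplane [5, Section 2.1]. So the set $U$ of points $x\in\partial M$ having a tangent vector $v$ with $v^{\mathrm T}\nabla^2\rho(x)v<0$ is nonempty. It is open in $\partial M$.

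We first find $x\in U$ at which all the blocks $\nabla_i\rho(x)$ are nonzero. Choose a set $I$ of largest size among the sets $I(x)=\{i\mid\nabla_i\rho(x)\ne0\}$, $x\in U$. Then $U_I=\{x\in U\mid I(x)=I\}$ is open in $\partial M$.

Suppose that $j\notin I$, and let $e\ne0$ be a vector in block $j$. This vector is tangent to $\partial M$ throughout $U_I$. So, near each point of $U_I$, small translations along $e$ preserve $\partial M$. The unit normal and the second fundamental form are therefore constant along any segment in $U_I$ parallel to $e$. By continuity, the endpoints of such a segment also belong to $U_I$, and so the segment can be extended. Thus $U_I$ contains a whole line, contrary to compactness. Hence $I=\{1,\ldots,q\}$.

Translate a point of $U_I$ to the origin, and put $\eta=\nabla\rho(0)$. Since $q\ge2$ and all $\eta_i\ne0$, none of the functions $v\mapsto\eta_i^{\mathrm T}v_i$ vanishes identically on the tangent hyperplane. We can therefore choose $v$ with

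$$\eta^{\mathrm T}v=0,\qquad v^{\mathrm T}\nabla^2\rho(0)v<0,\qquad\eta_i^{\mathrm T}v_i\ne0\quad\forall i.$$

Put $w_i=v_i/(\eta_i^{\mathrm T}v_i)$ and $\gamma(t)=\frac12t+t^+$. Choose $\delta>0$ such that, whenever all $|t_i|\le\delta$,

$$\rho(t_1w_1,\ldots,t_qw_q)\ge\sum_i\big(t_i-\tfrac12|t_i|\big)=-\sum_i\gamma(-t_i).$$

Let $T_i=\{tw_i\mid|t|\le\delta\}$, and let $B$ be a Lipschitz constant of ρ on a ball containing $M$ and $\prod_iT_i$. Define the convex functions

$$f_i(y_i)=-\eta_i^{\mathrm T}y_i+(\|\eta\|+2B)\operatorname{dist}(y_i,T_i).$$

We show that the origin is properly efficient. Given $y\in M$, let $t_iw_i$ be the point of $T_i$ nearest to $y_i$, and put $d_i=\|y_i-t_iw_i\|$. Then

$$f_i(y_i)\ge-t_i+2Bd_i,\qquad-\sum_i\gamma(-t_i)\le\rho(y)+B\sum_id_i\le B\sum_id_i.$$

Since γ increases with slope at least $\frac12$,

$$\sum_i\gamma(f_i(y_i))\ge\sum_i\gamma(-t_i)+B\sum_id_i\ge0=\sum_i\gamma(f_i(0)).$$

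So the origin is properly efficient, by Lemma 2.1.

Finally, choose $c>0$ with $cq+\frac12v^{\mathrm T}\nabla^2\rho(0)v<0$. For small $\varepsilon>0$, both points $\pm\varepsilon v+c\varepsilon^2w$ belong to $\prod_iT_i$. By Taylor's formula, they also belong to $M$. The average of the values of $f_i$ at these two points is $-c\varepsilon^2<0=f_i(0)$, for every $i$. Hence the origin is not supported, and $(\mathrm S_1)$ fails. □

**Remark 5.1.** Two cases are not settled here. We have not characterized $(\mathrm S_1)$ for nonsmooth images. Also, suppose that all the $M_i$ have finitely many components, but that some $M_i$ is both infinite and disconnected. Theorems 3.1 and 4.1 then show that the rounding property is equivalent to (U) and necessary for $(\mathrm S_2)$. We have not proved that it is sufficient for $(\mathrm S_2)$ in this case.
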